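# The barycentric projected-subgradient algorithm: a short proof of weak convergence and a counterexample to strong convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hieu and Moudafi stated that their barycentric projected-subgradient algorithm for pseudomonotone equilibrium problems with a paramonotone condition converges strongly in every real Hilbert space. We show that this is false in every infinite-dimensional Hilbert space, already for an unconstrained variational inequality with a bounded linear operator. We then give a short proof of what holds under their hypotheses: the iterates converge weakly to a solution, and their projections onto the solution set converge strongly to the same point. In finite dimensions this is their theorem in full.

**Keywords.** Equilibrium problem; Diagonal subgradient method; Paramonotone condition; Weak convergence; Counterexample.

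**2010 Mathematics Subject Classification.** 90C33, 47J25, 65K10.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $f=f_1+f_2$ with $f_1,f_2:C\times C\to\mathbb R$. We consider the equilibrium problem

$$\text{Find } x^*\in C \text{ such that } f(x^*,y)\ge 0,\ \forall y\in C, \tag{EP}$$

and denote its solution set by $S$. Convex minimization, variational inequalities and Nash games can all be written in this form [4].

Subgradient methods for (EP) descend from the projected subgradient method, whose weak convergence for convex minimization in Hilbert spaces was proved by Alber, Iusem and Solodov [1]. Bello Cruz and Iusem [3] studied such methods for paramonotone variational inequalities, and Santos and Scheimberg [15] gave an inexact version for equilibrium problems. Hieu and Moudafi [7] then proposed a splitting version, which averages one projected subgradient step for $f_1$ and one for $f_2$. Their main result [7, Theorem 3.1] reads as follows, with Conditions A and B as recalled in Sect. 3.

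> **(HM)** If $S\neq\emptyset$ and Conditions A and B hold, then the iterates $x_n$ converge strongly to some $x^\dagger\in S$, and $x^\dagger=\lim_n P_S(x_n)$.

Our aim was to simplify the proof of (HM). **This cannot be done at full strength, because (HM) is false in infinite dimensions.** Claim 4 of the proof in [7] derives strong convergence from two facts: $\|x_n-x^\dagger\|$ converges, and $x^\dagger$ is a weak cluster point of $\{x_n\}$. An orthonormal sequence $\{e_n\}$, with $x^\dagger=0$, shows that this inference is invalid.

The two facts do not even imply weak convergence, as the sequence $e_1,e_2,e_1,e_3,e_1,e_4,\dots$ shows. Weak convergence of related splitting schemes is stated by Muu, Duc and Le [11, Theorem 1] and by Muu and Le [12, Theorem 1], but the proofs in the cited versions conclude from the same two facts. What is missing is a proof that *every* weak cluster point is a solution.

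We prove two results.

- Under the hypotheses of (HM), $x_n$ converges weakly to some $x^\dagger\in S$, and $P_S(x_n)\to x^\dagger$ strongly (Theorem 3.1). In particular, (HM) holds when $\dim H<\infty$.
- In every infinite-dimensional $H$ there is a problem satisfying Condition B, with $S=\{0\}$, for which strong convergence fails for all parameters satisfying Condition A and every $x_0\ne0$ (Theorem 4.1).

Thus (HM) is valid in a space $H$ exactly when $H$ is finite-dimensional. Failure of strong convergence is well known for the proximal point method [6], alternating projections [8] and the Douglas–Rachford method [5]. Our example is linear and does not use those constructions.

The proof of Theorem 3.1 has three short steps and uses no auxiliary lemma on numerical sequences. The first step is the usual quasi-Fejér estimate [1, 7, 15], obtained here by expanding one square. The second supplies the missing argument. It adapts the idea of a scalar lemma from [1] (see Remark 5.1). The third uses the identity behind Opial's lemma [13] to get both limits at once, which replaces the Cauchy sequence argument of [7]. Strong convergence of the projections is classical for Fejér monotone sequences [2, Chapter 5].

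Sect. 2 fixes notation. Sect. 3 recalls the algorithm and proves the convergence theorem, and Sect. 4 gives the counterexample. Sect. 5 comments on the proof and the hypotheses.

## 2. Preliminaries

For a nonempty closed convex set $K\subset H$, the metric projection $P_K$ sends each point to its nearest point in $K$. It is nonexpansive and fixes the points of $K$.

A *weak cluster point* of a sequence is the weak limit of a subsequence. A bounded sequence in $C$ has a weak cluster point, and all of them lie in $C$. If there is only one, the sequence converges weakly to it.

**Definition 2.1.** The bifunction $f$ is called

(i) *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;

(ii) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;

(iii) *strongly pseudomonotone* if, for some $\gamma>0$, $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$.

Each of (i) and (iii) implies (ii). For $\varepsilon\ge0$, the $\varepsilon$-diagonal subdifferential of $f_i$ at $x\in C$ is

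$$\partial_\varepsilon f_i(x,\cdot)(x)=\{w\in H:\ \langle w,y-x\rangle\le f_i(x,y)-f_i(x,x)+\varepsilon,\ \forall y\in C\}.$$

The following standard fact (see, e.g., [9]) is needed only to define $P_S$.

**Lemma 2.1.** *Suppose that $f$ is pseudomonotone, vanishes on the diagonal, is upper semicontinuous in its first variable, and is convex and lower semicontinuous in its second. Then $S$ is closed and convex.*

*Proof.* The set $S'=\{x\in C: f(y,x)\le0,\ \forall y\in C\}$ is closed and convex, and it contains $S$ by pseudomonotonicity. Conversely, let $x\in S'$, $y\in C$ and $y_t=x+t(y-x)$ with $0<t\le1$. Then

$$0=f(y_t,y_t)\le tf(y_t,y)+(1-t)f(y_t,x)\le tf(y_t,y).$$

Dividing by $t$ and letting $t\to0$ gives $f(x,y)\ge0$. Hence $S=S'$. □

## 3. Convergence of the Barycentric Projected-subgradient Algorithm

The parameters satisfy Condition A:

**A1.** $\rho_n\ge\rho>0$, $\beta_n>0$, $\varepsilon_n\ge0$.

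**A2.** $\displaystyle\sum_n\frac{\beta_n}{\rho_n}=+\infty$ and $\displaystyle\sum_n\Big(\frac{\beta_n\varepsilon_n}{\rho_n}+\beta_n^2\Big)<+\infty$.

**Algorithm 3.1** (Hieu and Moudafi [7]). Start from any $x_0\in C$. Given $x_n$, choose $w_n^i\in\partial_{\varepsilon_n}f_i(x_n,\cdot)(x_n)$ for $i=1,2$, and put

$$\alpha_n=\frac{\beta_n}{\max\{\rho_n,\|w_n^1\|,\|w_n^2\|\}},\qquad x_{n+1}=\frac12\sum_{i=1}^2P_C(x_n-\alpha_nw_n^i).$$

The bifunctions satisfy Condition B:

**B1.** $f$ is pseudomonotone, and $f(x,x)=0$ for all $x\in C$.

**B2.** Each $f_i(x,\cdot)$ is convex and lower semicontinuous on $C$, and each $f(\cdot,y)$ is weakly upper semicontinuous on $C$.

**B3.** The $\varepsilon$-diagonal subdifferentials of $f_1$ and $f_2$ are bounded on bounded subsets of $C$.

**B4.** If $z\in S$, $y\in C$ and $f(y,z)=0$, then $y\in S$.

As in [7], B3 serves only to ensure that $\{w_n^1\}$ and $\{w_n^2\}$ are bounded when $\{x_n\}$ is, and this may be assumed instead. Remark 5.2 covers a weaker reading of B3.

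**Theorem 3.1.** *Suppose that $S\ne\emptyset$ and that Conditions A and B hold. Then every sequence $\{x_n\}$ generated by Algorithm 3.1 converges weakly to some $x^\dagger\in S$, and $P_S(x_n)\to x^\dagger$ strongly. If $\dim H<\infty$, then $x_n\to x^\dagger$ strongly.*

*Proof.* By B1, $f(x,z)\le0$ for all $x\in C$ and $z\in S$. Put $\delta_n=2\beta_n\varepsilon_n/\rho_n+\beta_n^2$ and $r_n=\sum_{k\ge n}\delta_k$. By A2, $r_n\to0$.

**Claim 1.** *For each $z\in S$, the limit $\ell(z)=\lim_n\|x_n-z\|^2$ exists, and*

$$\ell(z)\le\|x_n-z\|^2+r_n\quad\text{for all }n,\qquad\sum_n\alpha_n|f(x_n,z)|<+\infty. \tag{3.1}$$

*The proof of Claim 1.* We have $\alpha_n\|w_n^i\|\le\beta_n$ and $\alpha_n\le\beta_n/\rho_n$. Convexity of $\|\cdot\|^2$, nonexpansiveness of $P_C$ and the definition of $w_n^i$ give

$$\begin{aligned}
\|x_{n+1}-z\|^2&\le\frac12\sum_{i=1}^2\|x_n-z-\alpha_nw_n^i\|^2\\
&\le\|x_n-z\|^2+\alpha_n\langle w_n^1+w_n^2,z-x_n\rangle+\beta_n^2\\
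&\le\|x_n-z\|^2+\alpha_nf(x_n,z)+\delta_n.
\end{aligned}$$

So the nonnegative sequence $\|x_n-z\|^2+r_n$ decreases at step $n$ by at least $\alpha_n|f(x_n,z)|$. This proves the claim.

**Claim 2.** *Every weak cluster point $p$ of $\{x_n\}$ belongs to $S$.*

*The proof of Claim 2.* By Claim 1, $\{x_n\}$ is bounded, so B3 gives $L\ge\rho$ with $\|w_n^i\|\le L$ for all $n$ and $i$. Hence $\alpha_n\ge(\rho/L)\,\beta_n/\rho_n$. By A2 and nonexpansiveness of $P_C$,

$$\sum_n\alpha_n=+\infty,\qquad\|x_{n+1}-x_n\|\le L\alpha_n. \tag{3.2}$$

Fix $z\in S$ and $\eta>0$. The set $W=\{x\in C:f(x,z)\ge-\eta\}$ is weakly closed by B2. By (3.1) and (3.2), $x_m\in W$ for infinitely many $m$. Given $n$, let $m\ge n$ be the first such index. Since $|f(x_k,z)|>\eta$ for $n\le k<m$,

$$\operatorname{dist}(x_n,W)\le L\sum_{k=n}^{m-1}\alpha_k\le\frac L\eta\sum_{k\ge n}\alpha_k|f(x_k,z)|\longrightarrow0\quad(n\to\infty). \tag{3.3}$$

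Thus $p$ is a weak limit of points of $W$, and so $p\in W$. As $\eta$ is arbitrary and $f(p,z)\le 0$, we get $f(p,z)=0$. By B4, $p\in S$.

**Claim 3.** *If $p$ is a weak cluster point of $\{x_n\}$, then $u_n:=P_S(x_n)\to p$ strongly.*

*The proof of Claim 3.* By Claim 2, $p\in S$. For $z\in S$, pass to the limit in

$$\|x_k-z\|^2=\|x_k-p\|^2+2\langle x_k-p,p-z\rangle+\|p-z\|^2$$

along a subsequence converging weakly to $p$. This gives $\ell(z)=\ell(p)+\|p-z\|^2$. Take $z=u_n$, and use (3.1) together with $\|x_n-u_n\|\le\|x_n-p\|$:

$$\|u_n-p\|^2=\ell(u_n)-\ell(p)\le\|x_n-p\|^2+r_n-\ell(p)\longrightarrow0.$$

By Claim 3, the bounded sequence $\{x_n\}$ has exactly one weak cluster point, namely $x^\dagger=\lim_nu_n\in S$. Hence $x_n\rightharpoonup x^\dagger$. In finite dimensions, weak and strong convergence coincide. □

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, $x_n\to x^\dagger$ strongly if and only if $\liminf_n\operatorname{dist}(x_n,S)=0$. This holds, in any Hilbert space, if $f$ is in addition strongly pseudomonotone.*

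*Proof.* The sequence $\|x_n-x^\dagger\|$ converges, and

$$\operatorname{dist}(x_n,S)\le\|x_n-x^\dagger\|\le\operatorname{dist}(x_n,S)+\|u_n-x^\dagger\|.$$

This proves the equivalence. If $f$ is strongly pseudomonotone, then $|f(x_n,x^\dagger)|\ge\gamma\|x_n-x^\dagger\|^2$. So (3.1) gives $\sum_n\alpha_n\|x_n-x^\dagger\|^2<+\infty$, and (3.2) forces $\ell(x^\dagger)=0$. □

In particular, the strong convergence announced in [7, Remark 4.2] for strongly pseudomonotone bifunctions is correct.

## 4. Failure of strong convergence

In [7, Remark 4.3], a skew operator on the plane is used to show that B4 cannot be dropped. We construct an operator that is skew for an equivalent inner product, yet strictly monotone for the given one, so that B4 holds. The ingredient is classical: a hyponormal weighted shift yields a positive commutator (see [14] for the general theory).

**Theorem 4.1.** *Let $H$ be an infinite-dimensional real Hilbert space and let $C=H$. There is a bounded linear operator $A$ on $H$ such that*

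$$f_1(x,y)=f_2(x,y)=\tfrac12\langle Ax,y-x\rangle$$

*satisfy Condition B, $S=\{0\}$, and every sequence generated by Algorithm 3.1 under Condition A satisfies*

$$\|x_n\|^2\ge\tfrac15\|x_0\|^2\quad\text{for all }n.$$

*Consequently, if $x_0\ne0$, then $\{x_n\}$ converges weakly to $0$ but does not converge strongly.*

*Proof.* Since $H$ is infinite-dimensional, it has an orthonormal basis indexed as $\{e_{j,s}:j\ge1,\ s\in\Gamma\}$ for some nonempty set $\Gamma$. (For separable $H$, one may take a single $s$.) Define

$$Te_{j,s}=\sqrt{\frac{j}{j+1}}\;e_{j+1,s},\qquad J=T^*-T,\qquad Q=3I+T+T^*,\qquad A=JQ.$$

Then $\|T\|\le1$, $J^*=-J$ and $Q^*=Q$. Therefore

$$\|x\|^2\le\langle Qx,x\rangle\le5\|x\|^2,\qquad\langle Qx,Ax\rangle=\langle Qx,JQx\rangle=0. \tag{4.1}$$

**Claim 1.** *$\langle Ax,x\rangle>0$ for every $x\ne0$.*

*The proof of Claim 1.* Multiplying out gives

$$A=(T^*T-TT^*)+3(T^*-T)+\big((T^*)^2-T^2\big).$$

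The last two terms are skew-adjoint. The first is diagonal, and its entry at $e_{j,s}$ is

$$\frac j{j+1}-\frac{j-1}{j}=\frac1{j(j+1)}>0.$$

Hence $\langle Ax,x\rangle=\sum_{j,s}\langle x,e_{j,s}\rangle^2/(j(j+1))$, which proves the claim.

**Claim 2.** *Condition B holds and $S=\{0\}$.*

*The proof of Claim 2.* Here $f(x,y)=\langle Ax,y-x\rangle$. Thus $S=\ker A$, which is $\{0\}$ by Claim 1.

- B1: We have $f(x,x)=0$ and $f(x,y)+f(y,x)=-\langle A(x-y),x-y\rangle\le0$.
- B2: Each $f_i(x,\cdot)$ is continuous and affine. The function $x\mapsto\langle Ax,y\rangle-\langle Ax,x\rangle$ is continuous and concave, hence weakly upper semicontinuous.
- B3: A linear functional that is bounded above on $H$ is zero. So $\partial_\varepsilon f_i(x,\cdot)(x)=\{\frac12Ax\}$ for every $\varepsilon\ge0$.
- B4: If $f(y,0)=-\langle Ay,y\rangle=0$, then $y=0$ by Claim 1.

**Claim 3.** *$\|x_n\|^2\ge\frac15\|x_0\|^2$ for all $n$.*

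*The proof of Claim 3.* The algorithm reads $x_{n+1}=x_n-\frac12\alpha_nAx_n$. By (4.1), the cross term vanishes in the expansion

$$\langle Qx_{n+1},x_{n+1}\rangle=\langle Qx_n,x_n\rangle+\tfrac14\alpha_n^2\langle QAx_n,Ax_n\rangle\ge\langle Qx_n,x_n\rangle.$$

Hence $5\|x_n\|^2\ge\langle Qx_n,x_n\rangle\ge\langle Qx_0,x_0\rangle\ge\|x_0\|^2$.

Finally, Theorem 3.1 gives $x_n\rightharpoonup0$. A strong limit would therefore be $0$, which Claim 3 excludes when $x_0\neq0$. □

## 5. Further remarks

**Remark 5.1.** The scalar lemma mentioned in the Introduction ([1]; see also [10, Lemma A.5]) says the following. If $a_n,b_n\ge0$, $\sum a_n=+\infty$, $\sum a_nb_n<+\infty$ and $|b_{n+1}-b_n|\le Ka_n$ for a constant $K$, then $b_n\to0$. Applying it to $b_n=|f(x_n,z)|$ would require a Lipschitz-type bound on $f(\cdot,z)$ along the iterates, which is not among the hypotheses. Estimate (3.3) uses the same idea on the distance to a level set, for which semicontinuity is enough.

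**Remark 5.2.** One may read B3 as giving a bound only for each fixed $\varepsilon$. If $\{\varepsilon_n\}$ is bounded, nothing changes, because $\partial_\varepsilon$ increases with $\varepsilon$. Condition A does allow unbounded $\{\varepsilon_n\}$, and Theorem 3.1 remains true in that case.

Indeed, Claim 1 of its proof does not use B3, so $\{x_n\}$ is bounded. Let $M\ge\rho$ bound all the sets $\partial_1f_i(x_n,\cdot)(x_n)$. If $\varepsilon_n\le1$, then $\|w_n^i\|\le M$. If $\varepsilon_n>1$, choose $v\in\partial_{1/2}f_i(x_n,\cdot)(x_n)$. This set is nonempty because $f_i(x_n,\cdot)$ is convex and lower semicontinuous on the closed convex set $C$. With $t=1/(2\varepsilon_n)$,

$$(1-t)v+tw_n^i\in\partial_1f_i(x_n,\cdot)(x_n),$$

and so $\|w_n^i\|\le2M/t=4M\varepsilon_n$. In both cases,

$$\|x_{n+1}-x_n\|\le4M(\alpha_n+\alpha_n\varepsilon_n).$$

Thus (3.3) holds with $L=4M$ and the extra term $4M\sum_{k\ge n}\alpha_k\varepsilon_k$, which tends to $0$ by A2.

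Also by A2, the indices with $\varepsilon_n>1$ contribute a finite amount to $\sum_n\beta_n/\rho_n$. At all other indices, $\alpha_n\ge(\rho/M)\beta_n/\rho_n$. Hence $\sum_n\alpha_n=+\infty$, and the rest of the proof is unchanged.

Theorem 4.1 holds under either reading of B3, since its subdifferentials do not depend on $\varepsilon$.

## 6. Conclusions

Under Conditions A and B, and when a solution exists, the barycentric projected-subgradient algorithm converges weakly to a solution. That solution is the strong limit of the projected iterates $P_S(x_n)$. The iterates themselves converge strongly if the space is finite-dimensional or the bifunction is strongly pseudomonotone. Under Conditions A and B alone, strong convergence can fail in every infinite-dimensional Hilbert space, so in [7, Theorem 3.1] the convergence of $\{x_n\}$ must be changed from strong to weak.
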